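\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Draw}{\mathsf{Draw}}
\newcommand{\Refine}{\mathsf{Refine}}
\newcommand{\Slide}{\mathsf{Slide}}

\title{Learning Where to Sample at a Discount:\\ Noisy Convex Optimization with $d^{11/4}/\epsilon^2$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the structured bandit problem in which the arms are the points of a $d$-dimensional convex body and the means form a convex function. To our knowledge, the best existing guarantees are $\tO(d^3/\epsilon^2)$ samples to find an $\epsilon$-optimal arm and $\tO(d^{3/2}\sqrt T)$ regret, and the standard information-ratio analysis provably cannot improve them. We show that neither rate is optimal. For Lipschitz means and Gaussian noise we obtain sample complexity $\tO(d^{11/4}/\epsilon^2)$ and regret $\tO(d^{17/12}\sqrt T)$, up to terms of lower order in $1/\epsilon$ and $T$. The algorithm learns its sampling allocation only to an accuracy much coarser than $\epsilon$. It then uses many cheap, coarse measurements to denoise a few expensive, fine ones. The main tool is a procedure which uses noisy function values to find coordinates in which the set of nearly optimal arms both holds a Gaussian sampling design and has nearly minimal Gaussian width.
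\end{abstract}

\section{Introduction}

An adaptive sampler chooses each measurement after seeing the previous ones, and the number of measurements it needs depends on the structure it may assume. Simchowitz, Jamieson and Recht~\cite{SJR} showed that when the error probability $\delta$ is moderate, structured problems carry two costs which the limit $\delta\to0$ hides. The learner must find out how to allocate its samples, and it must guard against many alternatives at once. They measured these costs for permutation classes and top-$k$ selection, and named more structured problems as their real target.

This paper takes up one of the central such problems. The arms are points of $\R^d$, and the means are constrained only to be convex. This is noisy derivative-free convex optimization~\cite{Agarwal,JNR}, also called stochastic bandit convex optimization~\cite{Book}. Its sample complexity scales as $\epsilon^{-2}$, and the main open question is the dependence on $d$. Linear means require about $d^2/\epsilon^2$ samples, whereas the best algorithms for convex means use about $d^3/\epsilon^2$. The extra factor of $d$ is an instance of the first cost above. A good allocation is a Gaussian shaped like the set of nearly optimal arms, and its covariance has $d^2$ unknown entries.

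We show that a polynomial part of this cost can be avoided, for two reasons.
\begin{enumerate}
\item An allocation need not be learned at the accuracy at which it is used. Learning it for the $r$-optimal arms costs $\tO(d^3/r^2)$, which is cheap when $r\gg\epsilon$. Shrinking it by the factor $\epsilon/r$ gives a usable, though noisier, allocation at accuracy $\epsilon$.
\item The alternatives are fewer than their spread suggests. In suitable coordinates the $r$-optimal arms may have diameter about $d$, yet their Gaussian width is also about $d$, whereas a ball of that diameter has width $d^{3/2}$. The learner does not know this set, but coarse measurements suffice to keep its search near it.
\end{enumerate}

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:alg} gives the algorithm. Sections~\ref{sec:refine} and~\ref{sec:slide} analyze its two halves, and Section~\ref{sec:conc} concludes. Supporting lemmas and the final accounting are deferred to Appendices~\ref{app:basic}--\ref{app:main}.

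\section{Preliminaries}\label{sec:prelim}

Let $\B$ be the Euclidean unit ball. The arms form a known convex body $\X$ with $\B\subset\X\subset\Lambda\B$, where $\Lambda\ge1$ is known. An instance is a convex, $\Lambda$-Lipschitz function $f:\X\to[0,1]$. Pulling $a\in\X$ returns $f(a)$ plus independent $\calN(0,1)$ noise. The gap of $a$ is $\Delta_a=f(a)-\min f$.

\begin{definition}
An algorithm is $(\epsilon,\delta)$-correct if, on every instance, it returns an arm of gap at most $\epsilon$ with probability at least $1-\delta$. The regret of a sequence of pulls is the sum of their gaps.
\end{definition}

Throughout, $Z$ and $Z'$ are independent standard Gaussian vectors in $\R^d$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the operator norm. A convex body $K$ has support function $w_K(\theta)=\sup_{u\in K}\ip{\theta}{u}$. If $0\in\operatorname{int}K$, it has gauge $\|u\|_K=\inf\{s>0:u\in sK\}$. We never assume that $K$ is symmetric. The letter $C$ and the symbol $\lesssim$ hide universal constants, and $\tO$ also hides logarithms.

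\section{Statements of Results}\label{sec:results}

We begin with the state of the art. The first bounds of the form $\mathrm{poly}(d)\sqrt T$ had large exponents~\cite{Agarwal,BEL}, which were reduced in a long line of work surveyed in~\cite{Book}. Lattimore and Gy\"orgy~\cite{LG} reached regret $\tO(d^{3/2}\sqrt T)$ for unconstrained problems. Fokkema et al.~\cite{Fokkema} extended their Newton method to constrained problems, with the same rate on bodies such as the ball. The corresponding sample complexity is $\tO(d^3/\epsilon^2)$. Bakhtiari, Lattimore and Szepesv\'ari~\cite{BLS} showed that the standard information-ratio argument cannot beat the exponent $3/2$. Our main result is that the problem is nevertheless easier.

\begin{theorem}[Sample complexity]\label{thm:pac}
For all $\epsilon,\delta\in(0,1/2]$ there is an $(\epsilon,\delta)$-correct algorithm whose number of pulls is always at most
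\[
C\left(\frac{d^{11/4}}{\epsilon^2}+\frac{(d\Lambda)^C}{\epsilon}\right)\log^C\frac{2d\Lambda}{\epsilon\delta}.
\]
\end{theorem}

\begin{theorem}[Regret]\label{thm:regret}
For every horizon $T\ge2$ there is an algorithm whose expected regret on every instance is at most
\[
C\left(d^{17/12}\sqrt T+(d\Lambda)^C\right)\log^C(2d\Lambda T).
\]
\end{theorem}

Both algorithms pull only arms in $\X$. The leading terms depend on the shape of $\X$ and on the Lipschitz constant only through logarithms. The lower-order terms are polynomial in $d\Lambda$, so the improvements apply once $1/\epsilon$, or $T$, exceeds a fixed polynomial in $d\Lambda$.

The exponents arise as follows. Let $r=L\epsilon$. We make $\tO(d)$ coarse gradient measurements, each costing $\tO(d^2/r^2)$ pulls, and $\tO(\sqrt d)$ fine ones, each costing $\tO(d^2L^2/\epsilon^2)$ pulls. The total is
\[
\tO\!\left(\frac{d^3/L^2+d^{5/2}L^2}{\epsilon^2}\right).
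\]
Taking $L=1$ recovers the known rate, and $L=d^{1/8}$ gives Theorem~\ref{thm:pac}. A coarse pull has gap about $r$ rather than $\epsilon$, so for regret the best choice is $L=d^{1/6}$. Ordinary stochastic gradient descent would need about $d$ fine measurements, and then no choice of $L$ would help.

\subsection{Comparison with Rajaraman and Han}
Rajaraman and Han~\cite{RH} showed that hidden curvature makes convex bandits polynomially harder than linear bandits, whose regret is of order $d\sqrt T$. So some price for learning the allocation is unavoidable. Our theorems show that it is polynomially smaller than the price the Newton method pays. We do not prove a matching lower bound, and the optimal exponents remain open.

\subsection{Sources of the Techniques}
Gaussian width was used to quantify multiple-hypothesis effects in linear bandits by Katz-Samuels et al.~\cite{KS}. There the relevant set is known in advance. The existence of the coordinates we need is the $MM^*$ estimate of convex geometry. It is due to Figiel, Tomczak-Jaegermann and Pisier for symmetric bodies (see~\cite{Pisier}), and to Bizeul and Klartag~\cite{BK}, building on E.~Milman~\cite{Milman}, in general. We need to find such coordinates cheaply from noisy values, and Section~\ref{sec:refine} does so without invoking those theorems.

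That section uses Eldan's stochastic localization~\cite{Eldan,LV}, a Gaussian comparison in the manner of Eldan and Lehec~\cite{EL}, and the proximal sampler of Lee, Shen and Tian~\cite{LST}. The iteration in Section~\ref{sec:slide} is a version of Lan's gradient sliding~\cite{Lan}. What is new there is the use of a coarse copy of the objective as a penalty which absorbs gradient noise. The extension of $f$ below follows~\cite{Fokkema}, and gradients are estimated by random perturbation, as in~\cite{FKM}.

\section{The Algorithm}\label{sec:alg}

Fix $\epsilon\in(0,1/2]$ and $L\in[1,d]$, and put
\[
\ell=\log(2d\Lambda/\epsilon),\qquad \kappa=C_0\ell^2,\qquad \lambda_0=\kappa^{-1/2},\qquad D=3\kappa d .
\]
Here $C_0$ is a large universal constant, chosen last; the constants in $\lesssim$ do not depend on it. The letter $Q$ denotes a quantity of the form $(d\Lambda\kappa)^C$, whose exponent may change from line to line. We call a quantity \emph{negligible} if it is at most $(Q/\epsilon)^Ce^{-\kappa/4}$. For large $C_0$, each negligible quantity below is at most $(d\kappa)^{-30}$.

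\subsection{Balanced Designs}

We first remove the constraint. Let $s(x)=\max\{1,\|x\|_\X\}$ and
\[
\phi(x)=s(x)f\big(x/s(x)\big)+\Lambda^2(s(x)-1)+\Lambda^2(|x|-\Lambda)_+-\min f .
\]
To \emph{query} $x\in\R^d$ is to pull the arm $x/s(x)$. After a known affine transformation, this reveals $\phi(x)+\min f+s(x)\,\calN(0,1)$.

\begin{fact}\label{fact:ext}
The function $\phi$ is convex and $5\Lambda^2$-Lipschitz on $\R^d$, has minimum $0$, and satisfies $\phi(x)\ge\Delta_{x/s(x)}+s(x)-1$. For $r_0=6\Lambda^3$ we have $\Lambda\B\subset\{\phi\le r_0\}\subset7\Lambda\B$.
\end{fact}

\begin{definition}[Balanced design]
A \emph{design} is a point $x_0$ together with an invertible matrix $S$. Given a level $r>0$, write
\[
h(u)=\frac dr\,\phi(x_0+Su),\qquad K=\{u:h(u)\le d\}.
\]
The design is \emph{balanced at level $r$} if $0\in\operatorname{int}K$ and
\begin{equation}\label{eq:bal}
\E\|Z\|_K\le\kappa,\qquad \E\,w_K(Z)\le\kappa d .
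\end{equation}
\end{definition}

The first inequality says that a wide Gaussian allocation fits among the $r$-optimal points. The second says that noise cannot correlate strongly with any of these points. By Fact~\ref{fact:ext}, the design $(0,\Lambda d^{-1/2}I)$ is balanced at level $r_0$. We write $u^*$ for a minimizer of $h$, so that $h(u^*)=0$.

\subsection{Measurements at Two Resolutions}

For $\lambda\in[\lambda_0/(2d),\lambda_0]$, define
\[
F_\lambda(u)=\lambda^{-1}\,\E\,h(u+\lambda Z/\kappa^2),\qquad M_\lambda(c)=-\log\E\,e^{-F_\lambda(c+Z)} .
\]
A value of order $d$ for either function corresponds to a gap of order $\lambda r$. Let $\pi_{\lambda,c}$ be the distribution with density proportional to $\exp(-F_\lambda(x)-|x-c|^2/2)$, and let $\mu_\lambda(c)$ be its mean. We drop the subscript $\lambda$ when it is clear. The following properties are proved in Appendix~\ref{app:basic}.

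\begin{lemma}\label{lem:basic}
Let the design be balanced at a level $r\in[\epsilon,r_0]$, and let $X\sim\pi_c$.
\begin{enumerate}
\item[(a)] $K\subset D\B$, the gauge $\|\cdot\|_K$ is $3\kappa$-Lipschitz, and $h$ is $(Q/r)$-Lipschitz.
\item[(b)] $F\ge h/\lambda$, and $F((1-\lambda)u)\le h(u)/\lambda+2d$.
\item[(c)] $M$ is nonnegative, convex and $1$-smooth, with $\nabla M(c)=c-\mu(c)$. Moreover, $\E F(X)+\frac12|\mu(c)-c|^2\le M(c)$.
\item[(d)] $M((1-2\lambda)u)\le h(u)/\lambda+4d+d\log(\kappa^2/\lambda)$, and $M_{\lambda/2}\le2M_\lambda+d\log(2\kappa^2/\lambda)$.
\item[(e)] The vector $\xi=X+Z-\mu(c)$ satisfies $\E\,\Gamma(\xi)\le\E\,\Gamma(\sqrt2Z)$ for every convex $\Gamma$.
\end{enumerate}
\end{lemma}

Thus one draw of $Y=X+Z$ gives an unbiased estimate $c-Y$ of $\nabla M(c)$, whose error is dominated by a Gaussian. A bound on the length of the error alone would not suffice for us. Appendix~\ref{app:draw} produces such draws by letting the measurement noise drive a Langevin chain.

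\begin{lemma}\label{lem:draw}
There is a procedure $\Draw_\lambda(c)$ whose number of pulls is deterministic and at most $C\kappa^6d^2/(\lambda^4r^2)+Q/r$. If the design is balanced at a level $r\in[\epsilon,r_0]$ and $|c|\le(d\kappa)^{10}$, then:
\begin{enumerate}
\item[(a)] its output is within total variation $(d\kappa)^{-10}$ of $X+Z$, where $X\sim\pi_{\lambda,c}$;
\item[(b)] the expected average gap of its pulls is at most $(\lambda r/d)(4M_\lambda(c)+5d)$.
\end{enumerate}
\end{lemma}

In Sections~\ref{sec:refine} and~\ref{sec:slide} we treat the draws as exact. Appendix~\ref{app:main} accounts for the difference.

\subsection{The Two Subroutines}

\noindent\textbf{Subroutine $\Refine(x_0,S,r)$.} Let $n=\lceil\kappa^4d\rceil$ and $c_1=0$.
\begin{enumerate}
\item For $i=1,\dots,n$, obtain $Y_i,Y_i'$ from two calls to $\Draw_{\lambda_0}(c_i)$, and set $c_{i+1}=Y_i$.
\item Set $\widehat\mu=\frac1n\sum_iY_i$ and $\widehat A=\frac1{2n}\sum_i(Y_i-Y_i')(Y_i-Y_i')^\top-I$.
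\item Let $P$ project onto the eigenspaces of $\widehat A$ with eigenvalue at least $1/2$, and let $V=2P+\frac1{16}(I-P)$.
\item Return the design $(x_0+\frac34S\widehat\mu,\ SV)$ and the level $r/2$.
\end{enumerate}

\noindent\textbf{Subroutine $\Slide_\lambda(y_0)$.} Let $N=\lceil\sqrt d\rceil$, $m=\lceil\kappa^2N\rceil$, $\alpha_k=N^2+kN$ and $v_0=0$. Let $p_1,\dots,p_m$ sum to one, with $p_t\propto(1+1/m)^{t-1}$. For $k=1,\dots,3N$:
\begin{enumerate}
\item Set $z_k=(\alpha_{k-1}y_{k-1}+Nv_{k-1})/\alpha_k$ and $\widehat g_k=z_k-\Draw_\lambda(z_k)$.
\item Set $u_0=v_{k-1}$. For $t=1,\dots,m$, set $\psi_t=\frac{\kappa^2}2\big(u_{t-1}/2-\Draw_{\lambda_0}(u_{t-1}/2)\big)$ and
\[
u_t=\arg\min_{|u|\le D}\Big\{N\ip{\widehat g_k+\psi_t}{u}+\tfrac12|u-v_{k-1}|^2+\tfrac m2|u-u_{t-1}|^2\Big\}.
\]
\item Set $v_k=u_m$, $\ \bar u_k=\sum_tp_tu_t$, and $y_k=(\alpha_{k-1}y_{k-1}+N\bar u_k)/\alpha_k$.
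\end{enumerate}
Return $y_{3N}$.

\medskip\noindent\textbf{The full algorithm.}
\begin{enumerate}
\item Start from the design $(0,\Lambda d^{-1/2}I)$ at level $r_0$. Call $\Refine$ until the level satisfies $r\le2L\epsilon$, and then freeze the design.
\item Set $y=0$. For $j=1,\dots,J=\lceil\log_2L\rceil$, replace $y$ by $\Slide_{\lambda_j}(y)$, where $\lambda_j=2^{-j}\lambda_0$.
\item Call $\Draw_{\lambda_J}(y)$, and return the arm of a uniformly random pull from that call.
\end{enumerate}

\begin{proposition}\label{prop:main}
The full algorithm makes at most $\kappa^C(d^3/L^2+d^{5/2}L^2)/\epsilon^2+Q/\epsilon$ pulls. With probability at least $2/3$, it returns an arm of gap $\lesssim\kappa^3\epsilon$ and has regret at most $\kappa^C(d^3/L+d^{5/2}L^2)/\epsilon+Q$.
\end{proposition}

\section{Learning a Balanced Design via Localization}\label{sec:refine}

The covariance $A$ of $\pi_c$ satisfies $0\preceq A\preceq I$. In directions where $A$ is large there is room to sample more widely. In directions where $A$ is small, the function confines the distribution, and we expect the sublevel set to be narrow. The next lemma makes both statements precise. It shows that $AZ$ is nearly a displacement between points of small value, and that $(I-A)Z$ is nearly a displacement between slopes of small conjugate value. Here $F^*$ is the convex conjugate, and \emph{sublinear} means convex and positively homogeneous.

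\begin{lemma}[Linearization]\label{lem:lin}
Let $\eta=1/200$ and $\tau=\kappa^{-1/2}$, and let $W$ be a standard Brownian motion in $\R^d$. Fix $c$, and write $\mu=\mu(c)$, $\theta=\nabla M(c)$ and $A=\operatorname{Cov}(\pi_c)$. There are random vectors $a,b,\zeta,\zeta'$, all functions of $W$, such that
\begin{align*}
AW_\tau&=a-\mu+\zeta, & \E F(a)&\le M(c),\\
(I-A)W_\tau&=b-\theta+\zeta', & \E F^*(b)&\le\ip\theta\mu+d .
\end{align*}
Moreover, for every finite, nonnegative, sublinear $\Gamma$, both $\E\,\Gamma(\zeta)$ and $\E\,\Gamma(\zeta')$ are at most $\eta\sqrt\tau\,\E\,\Gamma(Z)$.
\end{lemma}

The proof is in Appendix~\ref{app:lin}. By convexity, these conclusions can be averaged over different centers $c$. This is why $\Refine$ never needs its chain to mix.

\begin{proposition}\label{prop:refine}
Let the design be balanced at a level $r\in[\epsilon,r_0]$. With probability $1-O(\kappa^{-1/2})$, all centers satisfy $|c_i|\le(d\kappa)^{10}$ and $\Refine$ returns a design balanced at level $r/2$. Moreover, $\frac1n\sum_i\E M_{\lambda_0}(c_i)\lesssim d\log\kappa$.
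\end{proposition}

\begin{proof}
Throughout, $\lambda=\lambda_0$. Let $\mu_i,\theta_i,A_i$ be the mean, gradient and covariance at $c_i$. A bar denotes an average over $i\le n$.

\smallskip\noindent\textbf{Step 1: The trajectory.}
By Lemma~\ref{lem:basic}(b,c), $M$ is coercive, so it has a minimizer $c^\circ$, and $c^\circ=\mu(c^\circ)$. Part (d) with $u=u^*$ gives $M(c^\circ)\lesssim d\log\kappa$. Hence $h(c^\circ)\le\lambda_0M(c^\circ)\le d$, and $|c^\circ|\le D$. Define
\[
e_i=\tfrac12|c_i-c^\circ|^2-\tfrac12|\mu_i-c^\circ|^2=\ip{\theta_i}{c_i-c^\circ}-\tfrac12|\theta_i|^2 .
\]
Since $M$ is convex and $1$-smooth, and $\mu_i=c_i-\theta_i$,
\begin{equation}\label{eq:ei}
e_i\ge M(c_i)-M(c^\circ)\ge0,\qquad \ip{\theta_i}{\mu_i}\le e_i+\ip{\theta_i}{c^\circ}.
\end{equation}
We have $c_{i+1}=\mu_i+\xi_i$, where the $\xi_i$ are martingale differences with $\E|\xi_i|^2\le2d$. Telescoping gives
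\[
\E\bar e\le d+D^2/(2n)\le2d,\qquad \E|c_i|^2\lesssim D^2+dn\lesssim dn\quad(i\le n+1).
\]
With \eqref{eq:ei}, this proves the last claim of the proposition.

Next, $n\bar\theta=\sum_i\xi_i-c_{n+1}$ and $\widehat\mu-\bar\mu=\bar\xi$. So $\bar\theta$ and $\widehat\mu-\bar\mu$ have expected length $\lesssim\sqrt{d/n}\le\kappa^{-2}$. Given the past, $(Y_i-Y_i')/\sqrt2$ is centered, has covariance $A_i+I$, and is $O(1)$-sub-Gaussian by Lemma~\ref{lem:basic}(e). Bernstein's inequality for martingales and a $\frac14$-net of the sphere give $\Pr(\|\widehat A-\bar A\|>\eta)\le2\cdot9^de^{-n/C}$. By Markov's inequality, with probability $1-O(\kappa^{-1/2})$ all $|c_i|\le(d\kappa)^{10}$ and
\begin{equation}\label{eq:good}
\bar e\le\sqrt\kappa\,d/16,\qquad|\bar\theta|\le\kappa^{-3/2},\qquad|\widehat\mu-\bar\mu|\le\kappa^{-3/2},\qquad\|\widehat A-\bar A\|\le\eta .
\end{equation}
Fix such a trajectory. Apply Lemma~\ref{lem:lin} at every $c_i$ with the \emph{same} Brownian motion. From now on, expectations are over $W$ and $Z$ only. Let $K'=\{h\le d/2\}$ and $K''=\{h\le d/4\}$.

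\smallskip\noindent\textbf{Step 2: There is room along $\bar A$.}
By \eqref{eq:ei} and \eqref{eq:good}, the average of the $M(c_i)$ is at most $\sqrt\kappa\,d/8$. Since $h\le\lambda_0F$, convexity gives $h(\bar\mu)\le d/8$ and $\E h(\bar a)\le d/8$. Also $\frac34K''+\frac14K\subset K'$, and $\frac34(\widehat\mu-\bar\mu)\in\frac18K$ by \eqref{eq:good} and Lemma~\ref{lem:basic}(a). Therefore
\[
K'-\tfrac34\widehat\mu\ \supset\ \tfrac34(K''-\bar\mu)+\tfrac18K .
\]
Both summands on the right contain $0$. Let $\Gamma$ be the gauge of the left side, and put $\mathsf g(R)=\E\,\Gamma(RZ)$ for a matrix $R$. Then $\Gamma\le8\|\cdot\|_K$, so $\mathsf g(I)\le8\kappa$.

By convexity, $\bar\mu+(\bar a-\bar\mu)/(1+8h(\bar a)/d)\in K''$. It follows that $\E\,\Gamma(\bar a-\bar\mu)\le\frac43\cdot2<3$. Since $\bar AW_\tau=\bar a-\bar\mu+\bar\zeta$,
\begin{equation}\label{eq:primal}
\mathsf g(\bar A)\le3\tau^{-1/2}+8\eta\kappa\le9\eta\kappa .
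\end{equation}

\smallskip\noindent\textbf{Step 3: The set is narrow along $I-\bar A$.}
Put $\mathsf w(R)=\E\,w_{K'}(RZ)$, so that $\mathsf w(I)\le\kappa d$. We have $D|\bar\theta|\le d$, so \eqref{eq:ei} gives $\E F^*(\bar b)\le\bar e+2d$. For $u\in K'$, Fenchel's inequality and Lemma~\ref{lem:basic}(b) give
\[
(1-\lambda_0)\ip{\bar b}{u}\le F^*(\bar b)+\sqrt\kappa\,d/2+2d .
\]
Hence $\E\,w_{K'}(\bar b)\le\sqrt\kappa\,d$. Now $(I-\bar A)W_\tau=\bar b-\bar\theta+\bar\zeta'$ and $w_{K'}\le w_K$, so
\begin{equation}\label{eq:dual}
\mathsf w(I-\bar A)\le\tau^{-1/2}(\sqrt\kappa\,d+d)+\eta\kappa d\le2\eta\kappa d .
\end{equation}

\smallskip\noindent\textbf{Step 4: Rescaling.}
Both $\mathsf g$ and $\mathsf w$ are nonnegative and subadditive. Also $\mathsf g(RR')\le\|R'\|\,\mathsf g(R)$, and likewise for $\mathsf w$. This follows from Jensen's inequality, because $\|R'\|Z$ is distributed as $R'Z$ plus an independent centered Gaussian.

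We can write $P=\widehat AR_1$ and $I-P=(I-\widehat A)R_2$ with $\|R_1\|,\|R_2\|\le2$. By \eqref{eq:good}--\eqref{eq:dual},
\[
\mathsf g(P)\le2(9\eta+8\eta)\kappa\le\kappa/4,\qquad \mathsf w(I-P)\le2(2\eta+\eta)\kappa d\le\kappa d/32 .
\]
Consequently
\[
\mathsf g(V)\le2\,\mathsf g(P)+\tfrac1{16}\mathsf g(I)\le\kappa,\qquad
\mathsf w(V^{-1})\le\tfrac12\mathsf w(I)+16\,\mathsf w(I-P)\le\kappa d .
\]
The body of the new design at level $r/2$ is $V^{-1}(K'-\frac34\widehat\mu)$, and $V$ is symmetric. So these two inequalities are exactly \eqref{eq:bal}.
\end{proof}

\section{Applying a Coarse Design at a Fine Accuracy}\label{sec:slide}

Fix a design balanced at a level $r\in[\epsilon,r_0]$. We want to minimize the $1$-smooth function $M_\lambda$ to accuracy $\tO(d)$ over a ball of radius $\tO(d)$. With exact gradients, an accelerated method would take $\tO(\sqrt d)$ steps. Our gradients have errors of length $\sqrt d$, whose inner product with a point of that ball can be as large as $d^{3/2}$. The remedy is the penalty
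\[
\Psi(u)=\kappa^2M_{\lambda_0}(u/2),
\]
whose gradients need only coarse measurements. It is large wherever the noise could mislead us.

\begin{lemma}[The penalty absorbs the noise]\label{lem:absorb}
Let $\Phi(\xi)=\sup_{|u|\le D}\{\ip\xi u-\frac12\Psi(u)\}$. If $\xi$ is the error of a draw, at any resolution and any center, then $\E\,\Phi(\xi)\lesssim\kappa^2d$.
\end{lemma}

\begin{proof}
Since $\Phi$ is convex, Lemma~\ref{lem:basic}(e) lets us take $\xi=\sqrt2Z$. Let $\omega=w_{K-u^*}\ge0$. It is $2D$-Lipschitz and $\E\,\omega(Z)\le\kappa d$. By Gaussian concentration, the event $\omega(\xi)>\kappa^2d$ has probability at most $e^{-\kappa^2/C}$. Its contribution is negligible, since $\Phi(\xi)\le D|\xi|$.

Suppose then that $\omega(\xi)\le\kappa^2d$. Fix $u$, and write $\mathsf M=M_{\lambda_0}(u/2)$ and $\mu=\mu_{\lambda_0}(u/2)$. By Lemma~\ref{lem:basic}(b,c), $h(\mu)\le\lambda_0\mathsf M$ and $|u/2-\mu|^2\le2\mathsf M$. By convexity, $u^*+(\mu-u^*)/(1+h(\mu)/d)\in K$. Therefore
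\begin{align*}
\ip\xi u&=2\ip\xi{\mu-u^*}+2\ip\xi{u/2-\mu}+2\ip\xi{u^*}\\
&\le2(1+\lambda_0\mathsf M/d)\kappa^2d+|\xi|^2+2\mathsf M+2|\ip\xi{u^*}| .
\end{align*}
The coefficient of $\mathsf M$ is $2\kappa^{3/2}+2\le\kappa^2/2$. Thus $\Phi(\xi)\le2\kappa^2d+|\xi|^2+2|\ip\xi{u^*}|$, and the right side has expectation $\lesssim\kappa^2d$.
\end{proof}

\begin{proposition}\label{prop:slide}
Let $|y_0|\le D$. Then $\Slide_\lambda(y_0)$ makes $O(\sqrt d)$ fine draws and $O(\kappa^2d)$ coarse draws. Its centers and its output lie in $D\B$, and
\[
\E M_\lambda(y_{3N})\le\tfrac14M_\lambda(y_0)+C\kappa^3d .
\]
The expected average of $M_\lambda$ over the fine centers, and that of $M_{\lambda_0}$ over the coarse centers, are both $\lesssim M_\lambda(y_0)+\kappa^3d$.
\end{proposition}

\begin{proof}
The counts and the containment are immediate. Write $M=M_\lambda$ and $u^\circ=(1-2\lambda)u^*\in K$. Apply Lemma~\ref{lem:basic}(d) to $u^*$ at resolution $\lambda$, and to $u^\circ/(2-4\lambda_0)\in K$ at resolution $\lambda_0$. This gives $M(u^\circ)+\Psi(u^\circ)\lesssim\kappa^3d$.

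\smallskip\noindent\textbf{Step 1: The inner loop.}
Fix $k$, and write $v=v_{k-1}$ and $\rho_t=|u_t-u^\circ|^2$. The objective defining $u_t$ is $(m+1)$-strongly convex, so
\[
N\ip{\widehat g_k+\psi_t}{u_t-u^\circ}+\tfrac12|u_t-v|^2+\tfrac m2|u_t-u_{t-1}|^2\le\tfrac12\rho_0+\tfrac m2\rho_{t-1}-\tfrac{m+1}2\rho_t .
\]
The error $\nu_t=\nabla\Psi(u_{t-1})-\psi_t$ is conditionally centered, with $\E|\nu_t|^2\le\kappa^4d/2$. Since $\Psi$ is convex and $(\kappa^2/4)$-smooth,
\begin{multline*}
N\big(\Psi(u_t)-\Psi(u^\circ)\big)\le N\ip{\psi_t}{u_t-u^\circ}+N\ip{\nu_t}{u_{t-1}-u^\circ}\\
+\tfrac{N^2}m|\nu_t|^2+\big(\tfrac m4+\tfrac{N\kappa^2}8\big)|u_t-u_{t-1}|^2 .
\end{multline*}
Adding the two displays and using $m\ge\kappa^2N$ gives
\[
\E\Big[N\ip{\widehat g_k}{u_t-u^\circ}+N\Psi(u_t)+\tfrac12|u_t-v|^2\Big]\le\E\Big[\tfrac12\rho_0+\tfrac m2\rho_{t-1}-\tfrac{m+1}2\rho_t\Big]+CN\kappa^3d .
\]
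Average this with the weights $p_t=(1+1/m)^{t-1}/(m(q-1))$, where $q=(1+1/m)^m\in[2,3)$. The bracket on the right telescopes to $\beta(\rho_0-\rho_m)$, where $\beta=q/(2q-2)\le1$.

\smallskip\noindent\textbf{Step 2: Removing the fine noise.}
Let $g_k=\nabla M(z_k)$. Then $\xi=g_k-\widehat g_k$ is the error of a draw, so $\E\ip\xi{u^\circ}=0$. The points $u_t$ depend on $\xi$, but $\ip\xi{u_t}\le\Phi(\xi)+\frac12\Psi(u_t)$ holds surely. By Lemma~\ref{lem:absorb} and Jensen's inequality,
\begin{multline}\label{eq:inner}
\E\Big[N\ip{g_k}{\bar u_k-u^\circ}+\tfrac12|\bar u_k-v_{k-1}|^2+\tfrac N2\textstyle\sum_tp_t\Psi(u_t)\Big]\\
\le\beta\,\E\big[|v_{k-1}-u^\circ|^2-|v_k-u^\circ|^2\big]+CN\kappa^3d .
\end{multline}

\smallskip\noindent\textbf{Step 3: The outer loop.}
We have $y_k-z_k=(N/\alpha_k)(\bar u_k-v_{k-1})$ and $N^2\le\alpha_k$. Smoothness and then convexity of $M$ give
\begin{align*}
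\alpha_kM(y_k)&\le\alpha_k\big(M(z_k)+\ip{g_k}{y_k-z_k}\big)+\tfrac12|\bar u_k-v_{k-1}|^2\\
&\le\alpha_{k-1}M(y_{k-1})+NM(u^\circ)+N\ip{g_k}{\bar u_k-u^\circ}+\tfrac12|\bar u_k-v_{k-1}|^2 .
\end{align*}
Combine this with \eqref{eq:inner} and sum. Writing $u_{j,t}$ for the inner iterates of round $j$, we obtain
\[
\alpha_k\,\E M(y_k)+\frac N2\sum_{j\le k}\sum_tp_t\,\E\Psi(u_{j,t})\le N^2M(y_0)+D^2+CkN\kappa^3d .
\]
Since $\alpha_{3N}=4N^2$ and $D^2/N^2\le9\kappa^2d$, the main bound follows.

The same display bounds the average of $\Psi$ over the inner iterates, because $p_t\ge1/(2m)$. The only other coarse center is $0$, where $M_{\lambda_0}(0)\lesssim\sqrt\kappa\,d$. Finally, a nonnegative $1$-smooth function satisfies
\begin{equation}\label{eq:self}
M(z)\le2M(y)+|z-y|^2 ,
\end{equation}
and $|z_k-y_k|\le2D/N$. This bounds $\E M(z_k)$ as claimed.
\end{proof}

\section{Conclusion}\label{sec:conc}

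For convex means, the cost of learning where to sample can be paid at a coarse accuracy. The many alternatives that remain can then be controlled through their Gaussian width, although the set containing them is never known explicitly. Together these ideas give rates polynomially below $d^3/\epsilon^2$ and $d^{3/2}\sqrt T$. We do not expect our exponents to be final. If the $\sqrt d$ fine measurements could share a single budget, the same accounting would give $d^{5/2}/\epsilon^2$ and $d^{4/3}\sqrt T$. We have not been able to prove this.

\appendix

\section{Proofs of Fact~\ref{fact:ext} and Lemma~\ref{lem:basic}}\label{app:basic}

Let $X$ have a density proportional to $e^{-U}$, where $U$ is $\alpha$-strongly convex. We use two standard results about $X$.
\begin{itemize}
\item It satisfies the Poincar\'e inequality $\operatorname{Var}\Gamma(X)\le\alpha^{-1}\E|\nabla\Gamma(X)|^2$, so $\operatorname{Cov}(X)\preceq I/\alpha$. A $1$-Lipschitz function of $X$ exceeds its mean by $t$ with probability at most $e^{-\alpha t^2/2}$~\cite{BGL}.
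\item If $\alpha=1$, then $\E\,\Gamma(X-\E X)\le\E\,\Gamma(Z)$ for every convex $\Gamma$~\cite{Harge}.
\end{itemize}

\begin{fact}\label{fact:lip}
A finite, nonnegative, sublinear function $\Gamma$ is $3\,\E\Gamma(Z)$-Lipschitz.
\end{fact}
\begin{proof}
$\Gamma$ is the support function of a set containing $0$. Every $\theta$ in that set satisfies $|\theta|/\sqrt{2\pi}=\E\ip\theta Z_+\le\E\,\Gamma(Z)$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:ext}]
The map $(x,s)\mapsto sf(x/s)+\Lambda^2(s-1)$ is jointly convex on $\{s\ge s(x)\}$. Its derivative in $s$ is $f(z)-\ip{\nabla f(z)}z+\Lambda^2$ at $z=x/s$, and lies in $[0,1+2\Lambda^2]$. So its minimum over $s$ is attained at $s(x)$, and is convex in $x$. The map is $\Lambda$-Lipschitz in $x$, and $s(\cdot)$ is $1$-Lipschitz. Hence $\phi$ has Lipschitz constant at most $\Lambda+1+3\Lambda^2\le5\Lambda^2$. The lower bound on $\phi$ follows from $f\ge0$ and $\Lambda\ge1$. The inclusions follow from $\phi(0)\le1$ and $\phi(x)\ge\Lambda^2(|x|-\Lambda)$.
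\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The first two claims are Fact~\ref{fact:lip}. They give $\B/(3\kappa)\subset K$. Since $x_0+SK\subset7\Lambda\B$, we get $\|S\|\le21\kappa\Lambda$, and the third claim follows.

(b) The first inequality is Jensen's. By Gaussian concentration, $\Pr(\|Z\|_K>\kappa^2)\le e^{-(\kappa-1)^2/18}$. Since $h(0)\le d$ and $h$ is $(Q/r)$-Lipschitz, this event contributes negligibly to $\E h(Z/\kappa^2)$. Hence $\E h(Z/\kappa^2)\le2d$, and the second inequality follows by convexity.

(c) Differentiation gives $\nabla M(c)=c-\mu(c)$ and $\nabla^2M(c)=I-\operatorname{Cov}(\pi_c)$. The Gibbs variational principle says
\[
M(c)=\min_\varrho\Big\{\textstyle\int F\,d\varrho+\mathrm{KL}\big(\varrho,\calN(c,I)\big)\Big\},
\]
with the minimum attained at $\pi_c$. The divergence is at least half the squared distance between the means.

(d) Let $\sigma=\lambda/\kappa^2$. In the variational formula at $c=(1-2\lambda)u$, take $\varrho=\calN(c,\sigma^2I)$. By convexity and the bound in (b), $\int F\,d\varrho\le h(u)/\lambda+4d$. The divergence is at most $d\log(1/\sigma)$.

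For the second claim, take $\varrho=\calN(\mu_\lambda(c),\frac34\sigma^2I)$. Then $\int F_{\lambda/2}\,d\varrho=2F_\lambda(\mu_\lambda(c))$, and the divergence is at most $\frac12|\mu_\lambda(c)-c|^2+d\log(2/\sigma)$. Now use (c) and Jensen's inequality.

(e) Apply the inequality of~\cite{Harge} conditionally on $Z$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}

We run stochastic localization~\cite{Eldan,LV} on $\pi_c$. Let $\pi^s(dx)\propto\exp(\ip{y_s}x-s|x|^2/2)\,\pi_c(dx)$ have mean $a_s$ and covariance $A_s$, where $y_0=0$ and $dy_s=a_s\,ds+dW_s$. The drift is Lipschitz, so there is a strong solution. The measures $\pi^s$ form a martingale, and It\^o's formula gives
\[
da_s=A_s\,dW_s,\qquad dA_s=\sum_iH_{i,s}\,dW_{i,s}-A_s^2\,ds .
\]
Here $H_{i,s}=\int\tilde x_i\,\tilde x\tilde x^\top d\pi^s$ and $\tilde x=x-a_s$. Since $\pi^s$ is $(1+s)$-strongly log-concave, $0\preceq(1+s)A_s\preceq I$.

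\smallskip\noindent\textbf{The vectors $a$ and $b$.}
Let $b_s=\int\nabla F\,d\pi^s$. Integration by parts gives $b_s=c+y_s-(1+s)a_s$. Hence $b_0=\theta$ and $db_s=(I-(1+s)A_s)\,dW_s$. The two identities of the lemma therefore hold with $a=a_\tau$, $b=b_\tau$ and
\[
\zeta=\int_0^\tau(A-A_s)\,dW_s,\qquad\zeta'=\int_0^\tau\big((1+s)A_s-A\big)\,dW_s .
\]
Let $X\sim\pi_c$. Jensen's inequality and the martingale property give $\E F(a)\le\E F(X)\le M(c)$. In the same way, using $F\ge0$,
\[
\E F^*(b)\le\E F^*(\nabla F(X))\le\E\ip{\nabla F(X)}X=\ip\theta\mu+d-\operatorname{tr}A .
\]
The last equality is again integration by parts.

\smallskip\noindent\textbf{The covariance moves slowly.}
Let $e$ be a unit vector, and let $R$ be symmetric with Frobenius norm one. By Cauchy--Schwarz and the Poincar\'e inequality,
\[
\Big(\int\ip{\tilde x}e\,\tilde x^\top R\tilde x\,d\pi^s\Big)^2\le\operatorname{Var}_{\pi^s}(\tilde x^\top R\tilde x)\le4\operatorname{tr}(R^2A_s)\le4 .
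\]
The supremum of the left side over $R$ is $e^\top\sum_iH_{i,s}^2\,e$. Thus $\sum_iH_{i,s}^2\preceq4I$.

Let $G_s$ be the martingale part of $A_s-A$. The second derivative of $\operatorname{tr}\exp$ at $G$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^GH^2)$. So $e^{-2\beta^2s}\operatorname{tr}e^{\beta G_s}$ is a supermartingale for every real $\beta$. The maximal inequality gives
\[
\Pr\Big(\sup_{s\le\tau}\|G_s\|\ge x\Big)\le2d\,e^{-x^2/(8\tau)} .
\]
Let $\varsigma$ be the first time that $\|G_s\|=\eta/4$, and let $p=\Pr(\varsigma<\tau)$. Since $1/\tau=\sqrt{C_0}\,\ell$, for large $C_0$ we have $3\sqrt{pd}\le\eta/2$ and $2\tau\le\eta/4$.

\smallskip\noindent\textbf{The errors.}
Split $\zeta=\zeta_1+\zeta_2$ at time $\varsigma\wedge\tau$. Before that time the integrand has norm at most $\eta/4+2\tau\le\eta/2$. So the quadratic variation of $\zeta_1$ satisfies $[\zeta_1]\preceq vI$, where $v=\eta^2\tau/4$. The exponential martingale shows that $\zeta_1+(vI-[\zeta_1])^{1/2}Z$ has law $\calN(0,vI)$. By Jensen's inequality, $\E\,\Gamma(\zeta_1)\le\frac\eta2\sqrt\tau\,\E\,\Gamma(Z)$.

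The integrand always has norm at most one, so $\E|\zeta_2|^2\le pd\tau$. By Fact~\ref{fact:lip}, $\E\,\Gamma(\zeta_2)\le\frac\eta2\sqrt\tau\,\E\,\Gamma(Z)$ as well. The integrand of $\zeta'$ obeys the same two norm bounds, so the same argument applies to it. \qed

\section{Proof of Lemma~\ref{lem:draw}}\label{app:draw}

Write $\sigma=\lambda/\kappa^2$, $\mu=\mu(c)$ and $U(u)=F(u)+|u-c|^2/2$. Both $1/\lambda$ and $1/\sigma$ are at most $Q$. By Lemma~\ref{lem:basic}(d) and \eqref{eq:self}, $M(c)\le Q$. By Lemma~\ref{lem:basic}(c), $U(\mu)\le M(c)$. By concentration, there is thus a ball $\mathcal B$ around $c$, of known radius $Q$, which contains $\mu$ and has $\pi_c(\mathcal B)\ge1-e^{-\kappa}$. Set
\[
\gamma=\min\Big\{\frac{r^2\lambda^2\sigma^2}{2\kappa d},\ \frac r{Q_1}\Big\},\qquad n=\lceil\kappa/\gamma\rceil,
\]
where $Q_1=(d\Lambda\kappa)^{C_1}$ and $C_1$ is large compared with the exponents of the $Q$'s in the error bounds below. We take $n$ steps from $u_0=c$, each using $2d$ pulls, and return $u_n+Z$. This gives the stated number of pulls.

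\smallskip\noindent\textbf{Step 1: The update.}
Draw a uniformly random orthonormal basis $q_1,\dots,q_d$ and an independent $\chi$ distributed as $|Z|$. Each $Z_j=\chi q_j$ is a standard Gaussian vector. Query the points $x_0+S(u_k\pm\sigma Z_j)$, multiply the results by $d/r$, and call them $\widehat h_j^\pm$. By Gaussian integration by parts,
\[
\widetilde g=\frac1{2d\lambda\sigma}\sum_jZ_j(\widehat h_j^+-\widehat h_j^-)
\]
is unbiased for $\nabla F(u_k)$.

Split the noise $s\varepsilon$ of each query, where $\varepsilon\sim\calN(0,1)$, as $\varepsilon+(s-1)\varepsilon$. Given $\chi$ and the basis, the first parts contribute to $\widetilde g$ a vector with law $\calN(0,vI)$, where $v=\chi^2/(2r^2\lambda^2\sigma^2)$. We define $u_{k+1}$ by adding independent Gaussian noise to $u_k-\gamma(\widetilde g+u_k-c)$ and projecting onto $\mathcal B$. There are two cases.
\begin{itemize}
\item If $\chi^2\le6\kappa d$, then $\gamma^2v\le2\gamma$, and we add $\calN(0,(2\gamma-\gamma^2v)I)$. Let $g$ be $\widetilde g$ minus the Gaussian vector above.
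\item Otherwise, which has probability at most $e^{-\kappa}$, we add $\calN(0,2\gamma I)$. Let $g=\widetilde g$.
\end{itemize}
In both cases the update has the form
\[
u_{k+1}=\Pi_{\mathcal B}\big(u_k-\gamma G_k+\sqrt{2\gamma}\,\Xi_k\big),\qquad G_k=g+u_k-c .
\]
Given the past, $\Xi_k$ is standard Gaussian and $G_k$ has mean $\nabla U(u_k)$. We do not need them to be independent of each other.

\smallskip\noindent\textbf{Step 2: Second moments.}
Put $h^\pm=h(u\pm\sigma Z)$. As $h$ is nonnegative and $(Q/r)$-Lipschitz,
\[
(h^+-h^-)^2\le(Q/r)\,|Z|\,(h^++h^-).
\]
At a query point $x$ we have $s(x)-1\le\min\{\phi(x),|x|\}$. So for $u\in\mathcal B$, the second part of the noise in $\widehat h^\pm$ has variance
\[
(d/r)^2(s-1)^2\le(Q/r)(1+|Z|)\,h^\pm .
\]
Use these bounds when $|Z|^2\le6\kappa d$. The complementary event contributes negligibly, by the Lipschitz bound. Since $\E h^\pm=\lambda F(u)$, we obtain
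\begin{equation}\label{eq:mom}
\E\big[|G_k|^2\mid u_k\big]\le(Q/r)(1+U(u_k)),\qquad|\nabla U(u)|^2\le(Q/r)(1+U(u)).
\end{equation}
The second bound involves no noise and holds for all $u$. In particular, $\E|\nabla U(X)|^2\le Q/r$ for $X\sim\pi_c$.

\smallskip\noindent\textbf{Step 3: The gaps of the pulls.}
Convexity, \eqref{eq:mom} and $\gamma Q/r\le1/2$ give
\begin{align*}
\E|u_{k+1}-\mu|^2&\le\E|u_k-\mu|^2-2\gamma\,\E[U(u_k)-U(\mu)]+2\gamma^2\E|G_k|^2+4\gamma d\\
&\le\E|u_k-\mu|^2-\gamma\,\E U(u_k)+\gamma(2M(c)+5d).
\end{align*}
Since $|c-\mu|^2\le2M(c)$ and $n\gamma\ge1$,
\begin{equation}\label{eq:avgU}
\frac1n\sum_{k<n}\E U(u_k)\le4M(c)+5d .
\end{equation}
Given $u_k$, each query of step $k$ has expected value of $\phi$ equal to $(\lambda r/d)F(u_k)$. With Fact~\ref{fact:ext} and $F\le U$, this proves (b).

\smallskip\noindent\textbf{Step 4: The law of the output.}
Let $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$ with $X_0\sim\pi_c$, so that $X_t\sim\pi_c$ for all $t$. Build $W$ from the increments $\sqrt\gamma\,\Xi_k$ and independent Brownian bridges. Let $E_k$ be the event that $X_{j\gamma}\in\mathcal B$ for all $j\le k$. Then $\Pr(E_n^c)\le(n+1)e^{-\kappa}$ is negligible.

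Put $e_k=u_k-X_{k\gamma}$ and $\delta_k=\E[|e_k|^2;E_k]$. On $E_{k+1}$,
\[
|e_{k+1}|\le\Big|e_k-\gamma G_k+\int_{k\gamma}^{(k+1)\gamma}\nabla U(X_t)\,dt\Big| .
\]
For $t$ in this interval, $\iota_t=X_t-X_{k\gamma}$ satisfies $\E|\iota_t|^2\le2\gamma^2Q/r+4\gamma d\le5\gamma d$. Since $e_k=(u_k-X_t)+\iota_t$ and $U$ is $1$-strongly convex,
\[
\ip{e_k}{\nabla U(u_k)-\nabla U(X_t)}\ge\tfrac12|e_k|^2-|\iota_t|^2-|\iota_t|\,|\nabla U(u_k)-\nabla U(X_t)| .
\]
Expand the square, use that $G_k$ is conditionally unbiased, and write $V_k=(Q/r)(1+\E U(u_k))$. This gives
\[
\delta_{k+1}\le(1-\gamma)\delta_k+C\gamma\big(\gamma d+\sqrt{\gamma dV_k}+\gamma V_k\big).
\]
By \eqref{eq:avgU}, the average of the $V_k$ is at most $Q/r$. Also $\delta_0\le Q$, $r\le Q$ and $\kappa\le n\gamma\le2\kappa$. Hence
\[
\delta_n\le Qe^{-\kappa}+Q\sqrt{\gamma/r}\le(d\kappa)^{-22}.
\]
The total variation between $\calN(x,I)$ and $\calN(x',I)$ is at most $|x-x'|$. So the laws of $u_n+Z$ and $X_{n\gamma}+Z$ differ by at most $\sqrt{\delta_n}+\Pr(E_n^c)\le(d\kappa)^{-10}$. This proves (a). \qed

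\section{Proofs of Proposition~\ref{prop:main} and the Theorems}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
All levels lie in $[\epsilon,r_0]$, and there are $O(\ell)$ of them. If the final level is $r_0$, the algorithm makes at most $Q$ pulls, which bounds its regret as well. Otherwise the final level $r$ lies in $[L\epsilon,2L\epsilon]$.

\smallskip\noindent\textbf{Pulls.}
At each level $r'\ge r$ there are at most $\kappa^Cd$ coarse draws, each using at most $\kappa^Cd^2/r'^2+Q/r'$ pulls. For each $j\le J$ there are $O(\sqrt d)$ fine draws, each using at most $C\kappa^6d^2/(\lambda_j^4r^2)+Q/r$ pulls. Since $\lambda_j\ge\lambda_0/(2L)$, the total is at most
\[
\kappa^C\big(d^3+d^{5/2}L^4\big)/r^2+Q/\epsilon ,
\]
which gives the stated bound.

\smallskip\noindent\textbf{A run with exact draws.}
By Proposition~\ref{prop:refine}, every design is balanced and every center meets the size condition of Lemma~\ref{lem:draw}, except with probability $O(\ell\kappa^{-1/2})=O(C_0^{-1/2})$.

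Condition on a balanced final design. Let $\mathsf M_j$ be the expectation of $M_{\lambda_j}(y)$ after the $j$th call to $\Slide$. Lemma~\ref{lem:basic}(d) and Proposition~\ref{prop:slide} give $\mathsf M_0\lesssim\sqrt\kappa\,d$ and $\mathsf M_j\le\frac12\mathsf M_{j-1}+C\kappa^3d$. Hence $\mathsf M_j\lesssim\kappa^3d$ for all $j$. By Propositions~\ref{prop:refine} and~\ref{prop:slide}, within each subroutine and at each resolution $\lambda$, the expected average of $M_\lambda$ over the centers is $\lesssim\kappa^3d$.

\smallskip\noindent\textbf{The actual run.}
Couple the two runs one draw at a time, using Lemma~\ref{lem:draw}(a). Call a draw \emph{regular} if the runs have agreed so far and the hypotheses of that lemma have held up to and including it. There are $O(\kappa^5d)$ draws, so all are regular with probability at least $9/10$.

Apply Lemma~\ref{lem:draw}(b) conditionally on the past at each regular draw. Its center is the same as in the exact run, and $M\ge0$. So the expected regret of the regular draws is bounded by charging $C\kappa^3\lambda r'$ for each pull at level $r'$ and resolution $\lambda$. The total charge is at most
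\[
\kappa^C\big(d^3+d^{5/2}L^3\big)/r+Q .
\]
Likewise, on the event that the last draw is regular, the gap of the output has expectation $\lesssim\kappa^3\lambda_Jr\lesssim\kappa^3\epsilon$. Two applications of Markov's inequality, each with failure probability $1/10$, finish the proof.
\end{proof}

Running the algorithm with $\epsilon$ divided by a suitable polylogarithmic factor makes the gap in Proposition~\ref{prop:main} at most $\epsilon$. This changes the other bounds only by polylogarithmic factors. Call this version $\mathsf A_L(\epsilon)$.

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Take $L=d^{1/8}$, and run $\mathsf A_L(\epsilon/3)$ independently $k=\lceil\log(2/\delta)\rceil$ times. Except with probability $3^{-k}\le\delta/2$, some output has gap at most $\epsilon/3$. Pull each output $\lceil18\epsilon^{-2}\log(4k/\delta)\rceil$ times. Except with probability $\delta/2$, all the empirical means are accurate to within $\epsilon/3$. The output with the smallest empirical mean then has gap at most $\epsilon$.
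\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Take $L=d^{1/6}$. A \emph{trial} at accuracy $\epsilon\in[1/T,1/2]$ runs $\mathsf A_L(\epsilon)$ and then pulls its output $\lceil6\epsilon^{-2}\log T\rceil$ times to estimate that arm's mean. By Proposition~\ref{prop:main}, we can choose
\[
H=Cd^{17/6}\log^C(2d\Lambda T),\qquad H'=C(d\Lambda)^C\log^C(2d\Lambda T),\qquad n_\epsilon=H/\epsilon^2+H'/\epsilon ,
\]
with $H\ge6\log T$, so that the following holds. A trial makes at most $n_\epsilon$ pulls. With probability at least $2/3$ it is \emph{good}, meaning that its output has gap at most $\epsilon$ and its regret is at most $\epsilon n_\epsilon$. If $T\le4H$ the theorem is trivial, so assume $T>4H$.

Run epochs with $\epsilon=\frac12,\frac14,\dots$, for as long as $\epsilon\ge\sqrt{H/T}$. Each epoch starts with an estimate $\widehat f$ satisfying $|\widehat f-\min f|\le4\epsilon$; initially $\widehat f=0$. It runs $\lceil2\log T\rceil$ trials. It abandons a trial as soon as the sum of the differences (observation $-\,\widehat f$) within that trial exceeds $6\epsilon n_\epsilon$. Among the completed trials, it keeps the output with the smallest estimated mean, and this estimate becomes the new $\widehat f$. If no trial completes, it keeps an arbitrary arm. After the last epoch, the algorithm pulls the kept arm until time $T$.

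Except with probability $O(T^{-2}\log^2T)$, three things hold in every epoch:
\begin{itemize}
\item some trial would be good if run to completion;
\item all partial sums of the noise within each trial are at most $\epsilon n_\epsilon$ in absolute value;
\item all estimated means are accurate to within $\epsilon$.
\end{itemize}
The second item follows from the Gaussian maximal inequality, since $\epsilon^2n_\epsilon\ge6\log T$. The exceptional event contributes $O(1)$ to the expected regret.

Outside that event, the monitored sum of a good trial never exceeds $(1+4+1)\epsilon n_\epsilon$, so a good trial is completed. The kept arm then has gap at most $3\epsilon$, and the new $\widehat f$ is within $2\epsilon$ of $\min f$, as the next epoch requires. Every trial, good or not, has regret at most $(6+4+1)\epsilon n_\epsilon+1$. Summing over the epochs and the final pulls, the regret is
\[
\lesssim\log T\sum_\epsilon\Big(\frac H\epsilon+H'\Big)+T\sqrt{H/T}\ \lesssim\ \sqrt{HT}\,\log T+H'\log^2T .
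\]
If the horizon is reached before the epochs end, the regret is only smaller.
\end{proof}

\end{document}
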